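# A Short Proof of the Bock–Klembeck Theorem on Minimax Shrinkage Toward a Smooth Convex Region

Claude

*Autonomous unpublished manuscript*

## Introduction

We wish to estimate the center $\theta$ of a spherically symmetric density on $\mathbb R^p$, $p\ge 3$, from one observation $X$ with finite second moment. Suppose $\theta$ is thought to lie in a convex region $G$ with twice-differentiable boundary. Bock and Klembeck (1982) showed that $X$ can be moved toward $G$, by an amount governed by the curvature of the boundary, without raising the squared error risk at any $\theta$. The permitted amount is proportional to a constant of the density used by Berger (1975) for shrinkage to a point, so the result has content only when that constant is positive. This paper gives a shorter proof of their theorem.

Stein's identity does not apply directly, because the estimator can be discontinuous from one normal ray of $G$ to the next. Bock and Klembeck therefore introduce normal coordinates outside $G$, derive the volume element in those coordinates, and integrate by parts along each ray. The closest later work known to us is Kuriki and Takemura (2000). It treats normally distributed $X$ and piecewise smooth boundaries, and it also rests on a volume element of this kind. Shrinkage to polyhedra is treated in Bock (1982).

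Our proof uses one change of variables. Push every point outside $G$ a distance $s$ farther from $G$. This map is one-to-one and expands volume, which gives an inequality between two ordinary integrals over the exterior of $G$. As $s\to0$, that inequality yields the risk comparison. No surface measure, integration by parts or boundary term appears, and the estimator is never differentiated. Two hypotheses of the original theorem drop out as a result: differentiability of the shrinkage function and finiteness of $E\|X-\theta\|^{-2}$.

Several ingredients are borrowed. Differentiating a change of variables is a known substitute for integration by parts; see Bismut (1981). Serré, Kalogeratos and Vayatis (2024, Corollary B.7) obtain Stein's identity for continuously differentiable Lipschitz fields in a similar way. The tail integral $F$ below is used by Berger and by Bock and Klembeck. The Jacobian in the Appendix is the classical one for parallel hypersurfaces, and the comparison of means used there is Bock and Klembeck's lemma. Both are rederived in a few lines. Our contribution is to perturb along the unit normal field, which is locally Lipschitz, and to let the irregular amount of shrinkage enter only as a weight that is compared at two points of the same ray.

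## Estimators

Let $G\subset\mathbb R^p$ be convex with nonempty interior and twice-differentiable boundary $M$, and let $\Omega$ be the complement of $\bar G$. At a point $P$ of $M$, let $N(P)$ of the $p-1$ principal curvatures vanish, so that
$$m(P)=p-N(P)-1$$
of them are positive. Let $\bar\rho(P)$ be the mean of the reciprocals of the positive ones, with $\bar\rho(P)=0$ if there are none.

For $x$ in $\Omega$, let $P=P(x)$ be the nearest point of $\bar G$, and write
$$t=\|x-P\|,\qquad n=(x-P)/t,\qquad m=m(P),\qquad R=t+\bar\rho(P).$$
When these symbols appear without an argument, they are evaluated at $x$.

**Theorem 1** (Bock and Klembeck). *Let $p\ge3$, and let $X$ have density $f(\|x-\theta\|)$ on $\mathbb R^p$ with $E\|X-\theta\|^2<\infty$. Put*
$$c=\inf_{s>0,\ f(s)>0}\ \frac{1}{f(s)}\int_s^\infty uf(u)\,du .$$
*Let $r$ be a Borel function on $[0,\infty)\times M$ such that*

*(a) $r(w,P)$ is nondecreasing in $w$ for each $P$;*

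*(b) $0\le r(w,P)\le 2c\,\max\{p-N(P)-2,\ 0\}$.*

*Define $\delta(x)=x$ on $\bar G$ and*
$$\delta(x)=x-\frac{r(t^2,P)}{t+\bar\rho(P)}\,n\qquad\text{on }\Omega .$$
*Then $E\|\delta(X)-\theta\|^2\le E\|X-\theta\|^2$ for every $\theta$, and $\delta$ is minimax under squared error loss.*

Note: The constant 2 in (b) is the one used in the original proof. The maximum with zero admits boundary points at which every curvature vanishes; no shrinkage takes place toward such points.

Remark. The only geometric input is the lemma proved in the Appendix: for every $s>0$ and every nonnegative Borel function $g$,
$$\int_\Omega g(x+sn)\Big(1+\frac{ms}{R}\Big)dx\ \le\ \int_\Omega g(x)\,dx. \tag{1}$$

**Proof of Theorem 1.** Under squared error loss, $X$ is minimax in any location family on $\mathbb R^p$ with centered errors of finite variance (Kiefer (1957)). So only the risk inequality needs proof. By translating $G$ we may take $\theta=0$. We may also take $c>0$, since otherwise $\delta(X)=X$.

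Write $f(x)$ for $f(\|x\|)$, and set
$$F(x)=\int_{\|x\|}^\infty uf(u)\,du .$$
Almost everywhere, $cf\le F$ and $\nabla F=-xf$. By Fubini's theorem, $\int F\,dx=E\|X\|^2/p<\infty$. Since $cf(u)\le F(x)$ for $u>\|x\|$, we also have, for $x\ne0$ in $\Omega$ and $0<s\le1$,
$$F(x)-F(x+sn)\ \le\ \int_{\|x\|}^{\|x\|+s}uf(u)\,du\ \le\ \frac sc\,(1+\|x\|)F(x). \tag{2}$$

Let $h=r(t^2,P)/R$, so that $\delta=x-hn$ on $\Omega$. By (b), $m\ge2$ wherever $h\ne0$. Suppose first that, for some $k$, $h$ vanishes wherever $1+\|P\|>kt$. Then $1+\|x\|\le(k+1)R$ wherever $h\neq0$, so $(1+\|x\|)h$ is bounded.

Moving from $x$ to $x+sn$ leaves $P$ fixed and adds $s$ to both $t$ and $R$. By (a),
$$h(x+sn)\ \ge\ h(x)\,\frac{R}{R+s}.$$
Hence (1), applied to $g=hF$, gives
$$\int_\Omega h(x)\,F(x+sn)\,\frac{R+ms}{R+s}\,dx\ \le\ \int_\Omega hF\,dx\ <\ \infty .$$
Subtract the right side and divide by $s$:
$$\int_\Omega h\left[\frac{F(x+sn)-F(x)}{s}+\frac{m-1}{R+s}\,F(x+sn)\right]dx\ \le\ 0 .$$
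By (2), the integrand is at least $-CF$ for a constant $C$ independent of $s\le1$. Letting $s\to0$ and applying Fatou's lemma, we obtain
$$\int_\Omega h\,(n\cdot x)\,f\,dx\ \ge\ \int_\Omega \frac{(m-1)h}{R}\,F\,dx\ \ge\ c\int_\Omega\frac{(m-1)h}{R}\,f\,dx .$$
Therefore, by (b),
$$E\|\delta(X)\|^2-E\|X\|^2=\int_\Omega\big(h^2-2h\,n\cdot x\big)f\,dx\ \le\ \int_\Omega\frac hR\,\big[r(t^2,P)-2c(m-1)\big]f\,dx\ \le\ 0 .$$

For general $r$, replace $r(t^2,P)$ by zero where $1+\|P\|>kt$. This preserves (a) and (b), so the resulting estimator $\delta_k$ satisfies $E\|\delta_k(X)\|^2\le E\|X\|^2$. At each $x$ we have $\delta_k(x)=\delta(x)$ for all large $k$, and Fatou's lemma gives $E\|\delta(X)\|^2\le E\|X\|^2$.

q.e.d.

The risk comparison extends to concave losses by the tangent line argument of Brandwein and Strawderman (1980), which Bock and Klembeck also use.

**Theorem 2.** *Let $p\ge3$, and let $X$ have density $f(\|x-\theta\|)$. Let $\ell$ be nonnegative, nondecreasing and concave on $[0,\infty)$, with right derivative $\ell'$. Assume*
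$$0<E\big[(1+\|X-\theta\|^2)\,\ell'(\|X-\theta\|^2)\big]<\infty .$$
*Define $\delta$ as in Theorem 1, with $r$ satisfying (a) and (b), but compute $c$ from $\ell'(u^2)f(u)$ in place of $f(u)$. Then for every $\theta$,*
$$E\,\ell(\|\delta(X)-\theta\|^2)\le E\,\ell(\|X-\theta\|^2).$$
*In particular, $\delta$ is minimax for this loss whenever $X$ is.*

**Proof of Theorem 2.** Take $\theta=0$. By concavity, almost surely
$$\ell(\|\delta(X)\|^2)\le \ell(\|X\|^2)+\ell'(\|X\|^2)\big(\|\delta(X)\|^2-\|X\|^2\big).$$
The expectation of the last term is a positive multiple of the difference of squared error risks under the density proportional to $\ell'(\|x\|^2)f(\|x\|)$. That density has a finite second moment, and normalizing it does not change $c$. By Theorem 1 the difference is nonpositive.

q.e.d.

Example: Let $X$ be normal with identity covariance, so that $c=1$, and let $G$ be a ball centered at the origin. Theorem 1 covers the estimator equal to $X$ on $\bar G$ and to $(1-a(P)/\|X\|^2)X$ outside it, for any Borel function $a$ from $M$ to $[0,2(p-2)]$. Such an estimator can be discontinuous at every point of $\Omega$.

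## Appendix

We use two textbook facts.

(i) The nearest point map onto $\bar G$ is 1-Lipschitz. If $\nu(Q)$ is the outward unit normal at a point $Q$ of $M$, the points of $\Omega$ that project to $Q$ are exactly $Q+t\nu(Q)$, $t>0$.

(ii) A one-to-one, locally Lipschitz map $T$ from an open set $\Omega\subset\mathbb R^p$ into $\mathbb R^p$ is differentiable almost everywhere, and
$$\int_\Omega g(Tx)\,|\det DT(x)|\,dx=\int_{T(\Omega)}g\,dx$$
for every nonnegative Borel function $g$ (Evans and Gariepy (1992), Sections 3.1 and 3.3).

When $M$ is of class $C^2$, the map $T$ below is $C^1$, and (ii) is the substitution rule of calculus.

**Lemma.** *Inequality (1) holds for every $s>0$ and every nonnegative Borel function $g$ on $\Omega$.*

Proof. Let $Tx=x+sn$. By (i), $T$ is locally Lipschitz and slides each normal ray along itself, so it maps $\Omega$ one-to-one into $\Omega$. By (ii), it suffices to show that $\det DT\ge1+ms/R$ at each point $x=P+tn$ where $T$ is differentiable.

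Along the ray, $DT\,n=n$. Let $e_1,\dots,e_{p-1}$ be orthonormal principal directions at $P$, with curvatures $K_i\ge0$; that is, the derivative of $\nu$ along $e_i$ is $K_ie_i$. Holding $t$ fixed, differentiate the identity
$$T\big(Q+t\nu(Q)\big)=Q+(t+s)\nu(Q),\qquad Q\in M,$$
at $Q=P$ along $e_i$. This gives
$$(1+tK_i)\,DT\,e_i=\big(1+(t+s)K_i\big)e_i .$$
Thus $DT$ is diagonal in the basis $n,e_1,\dots,e_{p-1}$, and
$$\det DT=\prod_{K_i>0}\Big(1+\frac{s}{t+K_i^{-1}}\Big)\ \ge\ 1+s\sum_{K_i>0}\frac1{t+K_i^{-1}}\ \ge\ 1+\frac{ms}{R}.$$
The last step is Jensen's inequality for $y\mapsto1/y$, since the $m$ numbers $t+K_i^{-1}$ have mean $R$. It is trivial if $m=0$.

q.e.d.
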